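# Uniform strong convergence in nonlinear autoregressive models and its breakdown under chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We drive a geometrically ergodic nonlinear autoregression by the same innovations for all parameter values, as in simulation-based estimation, and ask whether strong convergence is uniform in the parameter. The autoregression function is Lipschitz, piecewise smooth and satisfies a drift condition. The innovations have a bounded positive density and all moments.

If the top Lyapunov exponent is negative throughout and the function contracts in a remote orthant, sample moments converge uniformly at the iterated logarithm rate. If the exponent is positive at one inner point, the uniform strong law fails, under nondegeneracy conditions on the Jacobians, the parametrization and the moments. Any prescribed vector in a fixed ball is then almost surely the limit of the sample moments for a dense set of nearby parameters. Simulated moment criteria lose identification, and least squares with a free lag coefficient is inconsistent on a locally dense $G_\delta$ set. We apply the results to continuous threshold models of arbitrary order. The case of exponent zero is left open.

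*AMS subject classifications:* primary 62M10; secondary 62F12, 37H15

*Keywords:* Nonlinear autoregressive model; Strong convergence; Simulated moments; Lyapunov exponent; Threshold models

## 1. Introduction

This paper studies when strong convergence in a nonlinear autoregression holds for all true parameters at once. Liebscher [12] obtained almost sure rates for M-estimators from geometric ergodicity and Lipschitz conditions. His exceptional null set depends on the true parameter. This dependence matters for simulation-based estimators, which fix one innovation sequence, generate a path for every parameter, and search over these paths. Their consistency proofs rest on a strong law that is uniform in the generating parameter.

In Section 2 we show that geometric ergodicity does not give such a law, and that the deciding quantity is the top Lyapunov exponent $\lambda$. For $\lambda<0$, a contraction condition far from the origin yields uniform convergence at the iterated logarithm rate (Theorem 2.1). The principal result is the converse for $\lambda>0$ (Theorem 2.2). Under nondegeneracy conditions, an arbitrarily small change of the parameter, depending on the innovations, moves the limit of the sample moments to any prescribed point of a fixed ball. The order of the model is arbitrary, and no uniform hyperbolicity is assumed.

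The closest earlier results are sufficient conditions. Duffie and Singleton [7] assume either a Lipschitz property of the simulated moments or a global contraction condition. Santos and Peralta-Alva [16] use contraction, and Santos [15] uses monotonicity. Wood [19] illustrated numerically how irregular a criterion becomes under chaos when the noise is held fixed. We know of no earlier theorem deriving failure of the uniform strong law from a positive exponent.

Section 3 treats the continuous threshold models of [12]. It includes a model that falls on either side of the dichotomy according to the noise level.

Related questions arise in dynamics. Irregular averages of uniformly hyperbolic maps are studied in [2], weak horseshoes of random systems with positive entropy in [10], and exceptional parameters of random $2\times2$ matrix products in [9]. Our proofs borrow several ideas. Combining local stability with a contracting sequence of innovations is familiar from synchronization by noise [8,14]. Expansion on average is used in [6], and curves of bounded distortion in [4]. Lemma 4.3 uses the composition argument of the orbit theorem [18], and the final steering argument follows Blackwell [3].

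## 2. Main results

Let $\Theta\subset\mathbb R^q$ be compact and convex with nonempty interior. For every $\theta\in\Theta$ define

$$X_t(\theta)=g(\tilde X_{t-1}(\theta)\mid\theta)+\varepsilon_t\qquad(t=1,2,\dots),\tag{2.1}$$

where $\tilde X_t=(X_t,\dots,X_{t-p+1})^\top$. The innovations and the starting vector $\tilde X_0$ are the same for all $\theta$. We assume that $\tilde X_0$ is bounded, has a density and is independent of the innovations. Put $\check X_t=(X_t,\tilde X_{t-1})$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

**Condition $\mathscr L$.** There are $\kappa\in(0,1)$ and $K\ge1$ such that the following holds.

(i) The $\varepsilon_t$ are i.i.d. with a bounded, everywhere positive density $h$ and finite moments of all orders.

(ii) $|g(x\mid\theta)|\le\kappa|x|_\infty+K$ and
$$|g(x\mid\theta)-g(y\mid\theta')|\le K|x-y|+K(1+|x|)|\theta-\theta'|.$$

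(iii) Outside finitely many sets $\{z_j^\top x=\tau_j(\theta)\}$, with $z_j\neq0$ and $\tau_j$ Lipschitz, $g$ is $C^2$ in $(x,\theta)$, with second derivatives bounded by $K(1+|x|)$.

Under $\mathscr L$ every chain $\{\tilde X_t(\theta)\}$ is geometrically ergodic, with any power of $1+|x|$ as weight function; see [1] and [13, Chapter 16]. Its stationary law is equivalent to Lebesgue measure. Let $\mathbb E_\theta$ denote stationary expectation.

Let $A(x\mid\theta)$ be the Jacobian of $x\mapsto(g(x\mid\theta),x_1,\dots,x_{p-1})$. The top Lyapunov exponent is

$$\lambda(\theta)=\lim_{n\to\infty}\frac1n\,\mathbb E_\theta\ln\|A(\tilde X_{n-1}\mid\theta)\cdots A(\tilde X_0\mid\theta)\|\in[-\infty,\infty).$$

We call a function *admissible* if its Lipschitz constant on the ball of radius $R$ grows at most polynomially in $R$. For an admissible loss $\rho$, the M-estimator computed from the path with parameter $\theta$ is

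$$\hat\theta_n(\theta)\in\arg\min_{\theta'\in\Theta}\sum_{t=1}^n\rho\big(X_t(\theta)-g(\tilde X_{t-1}(\theta)\mid\theta')\big).\tag{2.2}$$

Put $\Phi(\theta',\theta)=\mathbb E_\theta\,\rho(X_t-g(\tilde X_{t-1}\mid\theta'))$.

**Condition $\mathscr C$.** $|g(x\mid\theta)-g(y\mid\theta)|\le\kappa|x-y|_\infty$ whenever all coordinates of $x$ and $y$ exceed $K$.

**Theorem 2.1.** *Assume $\mathscr L$, $\mathscr C$ and $\lambda(\theta)<0$ for all $\theta\in\Theta$.*

(a) *For every admissible $f$ on $\mathbb R^{p+1}\times\Theta$,*
$$\sup_{\theta,\theta'\in\Theta}\Big|\frac1n\sum_{t=1}^nf(\check X_t(\theta),\theta')-\mathbb E_\theta f(\check X_1,\theta')\Big|=O\Big(\sqrt{\frac{\ln\ln n}n}\Big)\quad a.s.$$

(b) *If $\Phi(\theta',\theta)>\Phi(\theta,\theta)$ for all $\theta'\ne\theta$, then $\sup_\theta|\hat\theta_n(\theta)-\theta|\to0$ a.s. The rate in* (a) *holds for this supremum if, in addition, $\Phi(\theta',\theta)-\Phi(\theta,\theta)\ge\alpha_0|\theta'-\theta|^2$ with $\alpha_0>0$, and $\nabla_{\theta'}\rho(y-g(x\mid\theta'))$ exists and is admissible.*

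For the converse, fix an inner point $\theta_0$ of $\Theta$.

**Condition $\mathscr I$.** (i) For $\theta$ near $\theta_0$, $R\ge1$ and $0<\delta<1$, the set
$$\{x:\ |x|\le R,\ |\partial g(x\mid\theta)/\partial x_p|\le\delta\}$$
has Lebesgue measure at most $KR^K\delta^{1/K}$.

(ii) There is no measurable field of subspaces $W(x)\subset\mathbb R^p$, of a fixed dimension between $1$ and $p-1$, such that
$$A(x\mid\theta_0)W(x)=W(y,x_1,\dots,x_{p-1})\quad\text{for almost all }(x,y).$$

Part (i) permits critical points, and part (ii) is void for $p=1$.

A unit vector $w\in\mathbb R^q$ is called *effective* if there is no constant $v$ with

$$w^\top\nabla_\theta g(x\mid\theta_0)=v\Big(1-\sum_{i=1}^p\frac{\partial g}{\partial x_i}(x\mid\theta_0)\Big)\quad\text{for almost all }x.\tag{2.3}$$

This excludes only directions which, to first order, leave the model unchanged or shift the level of the series.

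Let $f:\mathbb R^{p+1}\to\mathbb R^r$ be admissible, and put
$$\mu_n(\theta)=\frac1n\sum_{t=1}^nf(\check X_t(\theta)),\qquad\mu(\theta)=\mathbb E_\theta f(\check X_1).$$
The series $G(x)=\sum_{t\ge1}\{\mathbb E(f(\check X_t(\theta_0))\mid\tilde X_0=x)-\mu(\theta_0)\}$ defines a continuous function of polynomial growth. The martingale part of $f$ is

$$\chi(x,e)=f(y,x)-\mu(\theta_0)+G(y,x_1,\dots,x_{p-1})-G(x),\qquad y=g(x\mid\theta_0)+e.$$

It satisfies $\mathbb E\chi(x,\varepsilon_1)=0$. We call $f$ *nondegenerate* if $\nu^\top\chi(x,e)$ depends on $x$ for every $\nu\ne0$. Some such requirement is necessary, as the example $f(y,x)=y-g(x\mid\theta_0)$ shows.

**Theorem 2.2.** *Assume $\mathscr L$, $\mathscr I$ and $\lambda(\theta_0)>0$. Let $w$ be effective, and let $f$ be admissible and nondegenerate. Then there are a neighbourhood $V$ of $\theta_0$ and $c>0$ with the following property. For every closed segment in $V$ of positive length and direction $w$, and every $b$ with $|b-\mu(\theta_0)|\le c$, almost surely the segment contains a point $\theta$ with*
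$$\lim_{n\to\infty}\mu_n(\theta)=b.$$

The radius $c$ does not depend on the length of the segment.

The simulated moment estimator minimizes $|\mu_n(\theta)-b_n|$, where $b_n$ is the vector of observed moments.

**Corollary 2.1.** *Let $f$ be admissible and $b_n\to\mu(\theta_0)$ a.s.*

(a) *Under the assumptions of Theorem 2.1, suppose that $|\mu(\theta)-\mu(\theta_0)|\ge\alpha_0|\theta-\theta_0|$ on $\Theta$, with $\alpha_0>0$. Then almost surely all minimizers lie within $O\big(|b_n-\mu(\theta_0)|+\sqrt{\ln\ln n/n}\big)$ of $\theta_0$.*

(b) *Under the assumptions of Theorem 2.2, almost surely $|\mu_n(\theta)-b_n|\to0$ on a dense subset of $V$. If $r=1$, every nonempty open subset of $V$ contains a solution of $\mu_n(\theta)=b_n$ for all large $n$.*

For $r>1$, part (b) concerns asymptotic minimizers; we do not locate the exact ones.

**Theorem 2.3.** *Assume $\mathscr L$, $\mathscr I$ and $\lambda(\theta_0)>0$. Suppose that one lag coefficient is free, that is, $g(x\mid\theta+uw)=g(x\mid\theta)+ux_j$ for some $w$ and $j$. Let $\rho$ have a nonconstant Lipschitz derivative $\psi$ with $\mathbb E\psi(\varepsilon_1)=0$. Then there are a neighbourhood $V$ of $\theta_0$ and $c>0$ such that almost surely*

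- *$\liminf_n|\hat\theta_n(\theta)-\theta|\ge c$ on a dense subset of $V$, and*
- *$\limsup_n|\hat\theta_n(\theta)-\theta|\ge c$ on a dense $G_\delta$ subset of $V$.*

These subsets depend on the innovations, so the theorem is compatible with the results of [12] for each fixed parameter.

## 3. Threshold models

Consider the continuous SETAR model

$$g(x\mid\theta)=a_0+\sum_{i=1}^pa_ix_i+\sum_{k=2}^lb_k(x_d-r_{k-1})_+,\tag{3.1}$$

where $d\le p$ is fixed and $\theta$ collects the $a_i$, $b_k$ and $r_k$.

**Condition $\mathscr T$.** The innovations satisfy $\mathscr L$(i). For every $\theta\in\Theta$ we have $r_1<\dots<r_{l-1}$, and in each of the two outer regimes the absolute values of the lag coefficients sum to less than one.

The inner regimes are unrestricted. The function (3.1) differs by a bounded amount from $\sum a_ix_i+(\sum b_k)(x_d)_+$, and it is affine for large $x_d$. Hence $\mathscr T$ implies $\mathscr L$ and $\mathscr C$.

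Suppose now that $\lambda(\theta_0)>0$ and that, at $\theta_0$, the coefficient of $x_p$ is nonzero in every regime. Then $\mathscr I$(i) holds for large $K$. Moreover some $b_k\ne0$, since otherwise the model is linear and stable.

To verify $\mathscr I$(ii), write $g(x\mid\theta_0)=\sum_ig_i(x_i)$ and define invertible matrices by
$$(T(x)v)_j=\sum_{i=j}^pg_i'(x_{i-j+1})v_{i-j+1},\qquad(B(y)v)_j=g_j'(y)v_1+v_{j+1},\qquad v_{p+1}=0.$$
They satisfy $T(y,x_1,\dots,x_{p-1})A(x\mid\theta_0)=B(y)T(x)$. If $W$ is an invariant field, then $\tilde W=TW$ satisfies
$$\tilde W(y,x_1,\dots,x_{p-1})=B(y)\tilde W(x).$$
So $\tilde W$ does not depend on its last argument. Repeating this reasoning shows that it is almost everywhere a fixed subspace $W_0$, invariant under the matrices $B$ of all regimes.

If $W_0\subset\{v_1=0\}$, then $B$ acts on $W_0$ as a nilpotent shift, so $W_0=\{0\}$. Otherwise $W_0$ contains the $d$th unit vector $\mathbf e_d$, because two of the matrices differ by $b_k\mathbf e_d\mathbf e_1^\top$. It then contains $B^{d-1}\mathbf e_d=\mathbf e_1$. Now $B^\top$ acts on $W_0^\perp$ as a nilpotent shift, so $W_0=\mathbb R^p$. This proves $\mathscr I$(ii).

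The sample mean, $f(y,x)=y$, is nondegenerate. Indeed, suppose $\chi(x,e)=\varphi(e)$. Fix $x_1,\dots,x_{p-1}$ and put $H(y)=y+G(y,x_1,\dots,x_{p-1})$. Varying $x_p$ gives $H(a+e)-H(a)=\varphi(e)-\varphi(0)$ for all $e$ and all $a$ in an interval. Hence the continuous function $\varphi$ is affine. On constant sequences we obtain
$$s-\mu(\theta_0)=\varphi\big(s-g(s,\dots,s\mid\theta_0)\big).$$
Then $g(s,\dots,s\mid\theta_0)$ is affine in $s$, which contradicts $b_k\neq0$.

Finally, the direction of $a_1$ is effective, because the right side of (2.3) is bounded. We have proved the following.

**Corollary 3.1.** *Assume $\mathscr T$.*

(a) *If $\lambda<0$ on $\Theta$, then Theorem 2.1 applies.*

(b) *Let $\lambda(\theta_0)>0$ at an inner point where the coefficient of $x_p$ is nonzero in every regime. Then Theorem 2.2 applies to every admissible nondegenerate $f$, including the sample mean. If $\mathbb E\varepsilon_1=0$, Theorem 2.3 applies to least squares.*

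**Example.** Let $p=1$ and $g(x)=1-\frac32|x|+(|x|-\frac32)_+$. This function is neither monotone nor a contraction. Under the stationary law,
$$\lambda=\ln\tfrac32-\mathbb P\{|X_t|>\tfrac32\}\ln3.$$
The variables $D_t=(|X_t|-\frac54)_+$ satisfy $D_t\le\frac12D_{t-1}+|\varepsilon_t|$. Hence $\mathbb P\{|X_t|>\frac32\}\le8\mathbb E|\varepsilon_1|$. Also $\mathbb P\{|X_t|\le\frac32\}\le3\sup h$. For $N(0,\sigma^2)$ innovations, it follows that $\lambda>0$ if $\sigma\le0.05$ and $\lambda<0$ if $\sigma\ge2$.

## 4. Proofs

Condition $\mathscr L$ is assumed throughout, and $C,c$ denote positive constants that may change. Extend $\{\varepsilon_t\}$ to $t\in\mathbb Z$ and let $\mathcal F_t=\sigma(\tilde X_0,\varepsilon_s:s\le t)$. Put
$$F_e^\theta(x)=(g(x\mid\theta)+e,x_1,\dots,x_{p-1}),\qquad F^\theta_{s,t}=F^\theta_{\varepsilon_t}\circ\dots\circ F^\theta_{\varepsilon_{s+1}}.$$

With $\beta=\kappa^{1/p}$, we use the norm $\|x\|=\max_i\beta^{i-1}|x_i|$ on $\mathbb R^p$. Then $\|F^\theta_ex\|\le\beta\|x\|+K+|e|$. Choose a constant $K'\ge\max(K,\|\tilde X_0\|)$ and define
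$$R_t=\sum_{j\ge0}\beta^j(K'+|\varepsilon_{t-j}|),\qquad\mathcal B_t=\{x:\|x\|\le R_t\}.$$
The stationary sequence $R_t\ge1$ has all moments, and $R_{t-1}\le R_t/\beta$. For every $\theta$ we have $F^\theta_{s,t}\mathcal B_s\subset\mathcal B_t$ and $\tilde X_t(\theta)\in\mathcal B_t$. For $t\ge p$, the conditional density of $\tilde X_t(\theta)$ given $\mathcal F_{t-p}$ is at most $(\sup h)^p$.

**Lemma 4.1.** *Assume $\mathscr C$ and $\lambda(\theta_*)<0$, where $\theta_*\in\Theta$. There are a neighbourhood $V$ of $\theta_*$ in $\Theta$ and $s\in(0,1]$ such that $\Lambda_{j,t}=\sup_{\theta\in V}\operatorname{Lip}(F^\theta_{j,t}|_{\mathcal B_j})$ satisfies $\mathbb E\Lambda_{0,n}^s\le Ce^{-cn}$.*

**Proof.** Let $Y_t$ be a stationary state sequence with parameter $\theta_*$. Let $\ell_k$ be the supremum, over $|\theta-\theta_*|\le\delta$, of the Lipschitz constant of $F^\theta_{kL,(k+1)L}$ on the ball of radius $2\delta$ around $Y_{kL}$. As $\delta\downarrow0$, it decreases a.s. to the norm of the corresponding Jacobian product. By monotone convergence we can fix $L$, $\delta$ and $c_0>0$ with $\mathbb E\ln\ell_0<-c_0L$.

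Call a set $E$ *stable at time $t$* if
$$\limsup_n\frac1n\ln\,\inf_V\sup_{\theta\in V}\operatorname{Lip}(F^\theta_{t,t+n}|_E)\le-c_0,$$
where $V$ runs through the neighbourhoods of $\theta_*$.

By the ergodic theorem, the ball around $Y_0$ of radius $\delta/\sup_{k\ge0}\prod_{j<k}\ell_j>0$ is stable. Indeed, its $\theta_*$-images stay within $\delta$ of $Y_{kL}$. Up to any fixed time, its $\theta$-images stay within $2\delta$ if $V$ is small. Hence there are $\delta_0>0$ and a set $E_0$ of positive measure such that the $\delta_0$-ball around any point of $E_0$ is stable with probability at least $1/2$.

Fix $R$ and follow the $\theta_*$-path started at $0$. With positive probability its first $m$ values lie in $[b,b+1]$ and its state at time $m+p$ lies in $E_0$. If $b$ is large, $\mathscr C$ shows that the image of $\{\|x\|\le R\}$ is contracted by $\beta$ at each step between times $p$ and $m$. At time $m+p$ it lies within $C\beta^mR$ of the path, which is less than $\delta_0/2$ for large $m$. So this ball is stable with positive probability. Since $R_0$ is independent of the later innovations, the same holds for $\mathcal B_0$.

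Stability of $\mathcal B_{t+1}$ implies that of $\mathcal B_t$. By ergodicity, $\mathcal B_0$ is therefore a.s. stable. Since $R_0$ is unbounded, every fixed ball is a.s. stable.

Let $C_0\ge1$ bound the Lipschitz constants of the maps $F^\theta_e$. Choose $a$ with $e^{-c_0a/2}\mathbb ER_0\le1/8$, and put $R=4C_0^a\mathbb ER_0$. Let $\Omega'$ be the event that, for some $\theta\in V$, the Lipschitz constant of $F^\theta_{0,m}$ on the $R$-ball exceeds $e^{-c_0m/2}$. Choose $m\ge a$, and then $V$, so that
$$C_0^a\beta^m\le1/4,\qquad C_0^a\,\mathbb E(R_m\mathbf 1_{\Omega'})\le1/8.$$
Put $s=a/m$, so that $\Lambda_{0,m}^s\le C_0^a$. Both $\Omega'$ and $R_m-\beta^mR_0$ depend only on $\varepsilon_1,\dots,\varepsilon_m$. Treating the cases $R_0\le R$ and $R_0>R$ separately gives
$$\mathbb E(\Lambda_{0,m}^sR_m\mid\mathcal F_0)\le R_0/2.$$
Since $\Lambda$ is submultiplicative, iteration proves the lemma. □

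**Proof of Theorem 2.1.** (a) By compactness, it suffices to let $\theta$ range over a convex neighbourhood $V$ from Lemma 4.1. Put $\alpha=s/16$. For $x,x'\in\mathcal B_{t-n}$,
$$\|F^\theta_{t-n,t}x-F^\theta_{t-n,t}x'\|\le2\min(R_t,R_{t-n}\Lambda_{t-n,t})\le2R_t(R_{t-n}\Lambda_{t-n,t})^\alpha.\tag{4.1}$$
The right side is $O(e^{-cn})$ in $L^4$. Hence $F^\theta_{t-n,t}(0)$ converges, uniformly on $V$, to a stationary solution.

Changing the parameter one step at a time gives
$$\|F^\theta_{t-n,t}(0)-F^{\bar\theta}_{t-n,t}(0)\|\le\min(2R_t,H_t|\theta-\bar\theta|)\le2R_tH_t^\alpha|\theta-\bar\theta|^\alpha,$$
where $H_t=C\sum_{j\le t}\Lambda_{j,t}R_{j-1}$. By Lemma 4.1, $R_tH_t^\alpha\in L^4$.

Let $\zeta_t(\theta,\theta')$ be $f$ evaluated on the stationary solution. Let $\zeta_t^{(n)}$ be its version for the path started from $0$ at time $t-n$. Their $C^\alpha(V\times\Theta)$ norms are bounded in $L^2$, and their uniform distance is $O(e^{-cn})$ in $L^2$. By interpolation, their distance in $C^{\alpha/2}$ also decays exponentially in $L^2$.

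Choose $m\ge2$ with $m\alpha/4>2q$. The fractional Sobolev space $\mathcal X=W^{\alpha/4,m}(V\times\Theta)$ satisfies $C^{\alpha/2}\subset\mathcal X\subset C^0$, with continuous embeddings. As a closed subspace of a separable $L^m$ space, it is 2-smooth.

Put $\bar\zeta_t=\zeta_t-\mathbb E\zeta_t$. Since $\zeta_t^{(n)}$ is independent of $\mathcal F_{t-n}$, the series $U_t=\sum_{j\ge0}\mathbb E(\bar\zeta_{t+j}\mid\mathcal F_{t-1})$ converges in $L^2(\mathcal X)$. Thus $\bar\zeta_t+U_{t+1}-U_t$ are stationary, ergodic, square integrable martingale differences.

In a separable 2-smooth space, the partial sums of such differences are $O(\sqrt{n\ln\ln n})$ a.s. (Cuny [5]). Moreover $\|U_n\|_{\mathcal X}=o(\sqrt n)$ a.s. By (4.1), replacing the stationary solution by (2.1) changes the sums by a uniformly bounded amount. This proves (a).

(b) Let $\Phi_n(\theta',\theta)$ be the criterion in (2.2) divided by $n$. By (a), $\Phi_n\to\Phi$ uniformly on $\Theta^2$, so $\Phi$ is continuous. Compactness gives uniform consistency. For the rate we use Shapiro's argument [17], as in [12]:
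$$\alpha_0|\hat\theta_n(\theta)-\theta|^2\le\sup|\nabla_{\theta'}(\Phi_n-\Phi)|\cdot|\hat\theta_n(\theta)-\theta|.$$
Now apply (a) to the gradient. □

We turn to Theorem 2.2 and assume its hypotheses. Write $\lambda=\lambda(\theta_0)$, and omit the parameter when it equals $\theta_0$. Define the continuous function
$$\omega(x,\theta)=\min\Big\{1,\ \min_j|z_j^\top x-\tau_j(\theta)|,\ \Big|\frac{\partial g}{\partial x_p}(x\mid\theta)\Big|\Big\},$$
with value $0$ on the exceptional hyperplanes. Where $\omega>0$, the extended Jacobian
$$J(x,\theta)=\begin{pmatrix}A(x\mid\theta)&\mathbf e_1\,w^\top\nabla_\theta g(x\mid\theta)\\0&1\end{pmatrix}$$
is invertible. On $\mathbb R^{p+1}$ we use the norm $\max(\|x\|,|u|)$.

Let $M_m(y,\theta)$ be the product of the first $m$ matrices $J$ along the path started at $y$. Put
$$\pi_m(y,\theta)=\sup_{\|v\|=1}\mathbb P\big\{\|M_m(y,\theta)v\|^2<e^{\lambda m/2}\|M_m(y,\theta)\|\big\}.$$

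**Lemma 4.2.** *For every $R$,*
$$\lim_{m\to\infty}\limsup_{\theta\to\theta_0}\int_{\|y\|\le R}\pi_m(y,\theta)\,dy=0.$$

**Proof.** By $\mathscr I$(i), $\ln^+\|J^{\pm1}\|$ is integrable under the stationary law. The Lyapunov exponents of $J$ are those of $A$ and one more. The extra one is zero because $\det J=\det A$. So the top exponent is $\lambda$.

Kifer's theorem on nonrandom filtrations [11, Chapter III, Theorem 1.2] gives a measurable $J$-invariant field of proper subspaces $E(y)$ with the following property. For almost every $y$, each $v\notin E(y)$ a.s. grows at rate $\lambda$, while the vectors of $E(y)$ grow at smaller rates.

The field $E(y)\cap(\mathbb R^p\times\{0\})$ is $A$-invariant, and its dimension is constant by ergodicity. It is proper because $A$ has exponent $\lambda$. By $\mathscr I$(ii) it is zero. If $E\ne\{0\}$, it is therefore spanned by a vector $(v(x),1)$ satisfying
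$$v(y,x_1,\dots,x_{p-1})=A(x)v(x)+\mathbf e_1\,w^\top\nabla_\theta g(x)\quad\text{a.e.}$$
This shows that $v$ does not depend on its first argument. Iterating rows $2,\dots,p$ gives $v_1(x)=v_p(y_{p-1},\dots,y_1,x_1)$, so $v_1$ depends only on its first argument. Hence all coordinates of $v$ equal one constant, and the first row is (2.3). As $w$ is effective, $E=\{0\}$.

By Oseledets' theorem, for almost every $y$ the matrices $(M_m^\top M_m)^{1/2m}$ converge a.s. Let $P$ be the top eigenprojection of the limit. Then $m^{-1}\ln\|M_mv\|\to\lambda$ uniformly over unit vectors with $\|Pv\|\ge\delta$.

We have shown that $Pv\ne0$ a.s. for each fixed $v\ne0$. Compactness of the sphere gives $\sup_v\mathbb P\{\|Pv\|<\delta\}\to0$ as $\delta\to0$. Therefore $\pi_m(y,\theta_0)\to0$, even with $2e^{\lambda m/2}$ in place of $e^{\lambda m/2}$.

For fixed $m$ and almost every $y$, the matrix $M_m(y,\theta)$ converges a.s. to the invertible matrix $M_m(y,\theta_0)$ as $\theta\to\theta_0$. Fatou's lemma and dominated convergence complete the proof. □

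A *route* is a sequence $x^0,\dots,x^n$ with $x^{i+1}=(y_{i+1},x^i_1,\dots,x^i_{p-1})$, where the inserted values $y_i$ are arbitrary. It is *ordinary* if $\omega(x^i,\theta_0)>0$ for $i<n$. Let $O$ be the open set of starting points of ordinary routes of length $p$.

The next lemma shows that the moments detect every curve, however short, within a fixed number of steps.

**Lemma 4.3.** *For every compact $O_1\subset O$ there is $n_1$ with the following property. Let $\gamma$ be a $C^1$ curve defined near $0$, with $\gamma(0)\in O_1$ and $\gamma'(0)\ne0$, and let $\nu\ne0$. Then*
$$u\mapsto\nu^\top\chi(F_{e_n}\circ\dots\circ F_{e_1}\gamma(u),e_{n+1})$$
*is nonconstant for some $n\le n_1$ and some $e_1,\dots,e_{n+1}$.*

**Proof.** Fix $x\in O$ and a unit vector $v$. Let $W(y)$ be the span of the vectors $A(x^{n-1})\cdots A(x^0)v$ over all ordinary routes from $x$ to $y$ with $n\ge p$.

The endpoint of such a route consists of its last $p$ inserted values, which can be perturbed freely. So $W$ is spanned by continuous vector fields on open sets. In particular it is measurable, and nonzero on a nonempty open set. If $\omega(y,\theta_0)>0$, then $A(y)W(y)\subset W(F_ey)$ for all $e$. Thus $\dim W$ is nondecreasing along the stationary chain, and hence almost everywhere constant. By $\mathscr I$(ii), $W=\mathbb R^p$ almost everywhere.

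Consequently there are $p$ ordinary routes from $x$ to a common point $\bar y$ whose vectors form a basis. The same inserted values work for all pairs near $(x,v)$. By compactness, the lengths can be bounded by one number $n_0$ for all $x\in O_1$ and all $v$. Put $n_1=n_0+p$.

Write $x\sim_sx'$ if the values $\nu^\top\chi(F_{e_n}\circ\dots\circ F_{e_1}\,\cdot\,,e_{n+1})$ at $x$ and $x'$ agree for all $n\le s$ and all $e_i$. This equivalence relation is closed, and $x\sim_sx'$ implies $F_ex\sim_{s-1}F_ex'$. Suppose that $\gamma$ lies in one class of $\sim_{n_1}$.

Take the $p$ routes belonging to $\gamma(0)$ and the direction of $\gamma'(0)$. Perturb the $i$th route so that it ends at a point $y$ near $\bar y$. Let $\varphi_i(u,y)$ be the image of $\gamma(u)$ under the innovations that generate this route from $\gamma(0)$. The map $\varphi_i$ is $C^1$ near $(0,\bar y)$, with $\varphi_i(0,y)=y$ and $\varphi_i(u,y)\sim_py$. The map
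$$(u_1,\dots,u_p)\mapsto\varphi_1(u_1,\varphi_2(u_2,\dots,\varphi_p(u_p,\bar y)\dots))$$
has an invertible derivative at $0$. So a class of $\sim_p$ contains an open box.

Suppose that a class of $\sim_s$ contains $\mathbb R^j\times Q$, where $j<p$ and $Q$ is an open box. For almost every $(x_1,\dots,x_{p-1})$ in its projection, $g$ is nonconstant in $x_p$ on the corresponding interval. The image under $F_0$ therefore contains a segment of the line $\mathbb R\times\{(x_1,\dots,x_{p-1})\}$.

The maps $F_e$ translate this segment along the line, and each translate lies in one class of $\sim_{s-1}$. By overlapping, the whole line lies in the class of $F_0(\mathbb R^j\times Q)$. This class is closed, so it contains a set $\mathbb R^{j+1}\times Q'$ with $Q'$ an open box.

After $p$ steps, $\mathbb R^p$ is a single class of $\sim_0$. This contradicts the nondegeneracy of $f$. □

All neighbourhoods $V$ below lie in a fixed small ball around $\theta_0$, at positive distance from $\partial\Theta$. Consider a segment $\theta_u=\theta_1+uw$ in $V$, where $u$ ranges over an interval $I_0$ of length at most $1$. Put
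$$Z_t(u)=(\tilde X_t(\theta_u),u),\qquad\Gamma_t(u)=1+\ln R_t-\ln\omega(\tilde X_t(\theta_u),\theta_u).$$
Almost surely, all $\Gamma_t(u)$ are finite for almost every $u$. Along the path, $\ln\|J^{\pm1}\|\le C\Gamma_t$. For $t\ge p$ and $z>0$,
$$\mathbb P\{\Gamma_t(u)>C\ln R_t+z\mid\mathcal F_{t-p}\}\le Ce^{-cz}.\tag{4.2}$$
For the hyperplanes in $\omega$, this follows by integrating over the latest innovation entering $z_j^\top\tilde X_t$. For $\partial g/\partial x_p$, combine the bounded conditional density with $\mathscr I$(i) on dyadic shells in $\|x\|$, and take the coefficient of $\ln R_t$ larger than $K^2+1$.

An open interval $I\subset I_0$ is *regular at time $t$* if $Z_t$ is $C^2$ on $I$ and
$$|I|\sup_I\|Z_t''\|\le\tfrac14\inf_I\|Z_t'\|.$$
Its *size* is $\ell=|I|\inf_I\|Z_t'\|$. Regularity passes to subintervals. It implies $\sup_I\|Z_t'\|\le\frac54\inf_I\|Z_t'\|$ and $\ell\le CR_t$. The interval $I_0$ is regular at time $0$.

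**Lemma 4.4.** *Let $I$ be regular at time $t$ with size $\ell$. Let $U\in I$ be a nondyadic point with $\Sigma=\sum_{i<L}\Gamma_{t+i}(U)<\infty$. Let $M$ be the product of the next $L$ matrices $J$ at $U$, and let $v=Z_t'(U)/\|Z_t'(U)\|$. Then $U$ lies in a dyadic subinterval $I'$ of $I$ that is regular at time $t+L$ and satisfies $|I'|\le|I|/2$ and*
$$|I'|\,\|Z_{t+L}'(U)\|\ge c\min\Big\{\ell\,\frac{\|Mv\|^2}{\|M\|},\ e^{-C\Sigma}\Big\}.$$
*The constants do not depend on $L$.*

**Proof.** Write $Z_{t+L}=\Psi\circ Z_t$, where $\Psi$ is the $L$-step map on $\mathbb R^{p+1}$. Near the path, each one-step map has Lipschitz constant and second derivatives at most $CR_{t+i}$. It is $C^2$ within distance $c\,\omega$ of the path. By the chain rule, $\Psi$ is $C^2$ on the ball of radius $1/Q$ around $Z_t(U)$, with $\|D^2\Psi\|\le Q:=e^{C\Sigma}$.

Put $\vartheta=\|Mv\|\ge e^{-C\Sigma}$ and $s=\|Z_t'(U)\|$. Let $I'\ni U$ have length $\sigma|I|$, where $\sigma$ is the largest power of $1/2$ with
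$$\sigma\le\frac{\vartheta}{20\|M\|},\qquad\sigma\ell Q\le\frac{\min(1,\vartheta)}{100}.$$
On $I'$ we have
$$\|Z_t-Z_t(U)\|\le2\sigma\ell,\qquad\|D\Psi(Z_t)-M\|\le\vartheta/50,\qquad\|Z_t'-Z_t'(U)\|\le\sigma s/4.$$
It follows that $\|Z'_{t+L}\|\ge\vartheta s/2$ and
$$|I'|\,\|Z''_{t+L}\|\le4\sigma\ell Qs+\tfrac12\sigma\|M\|s\le\vartheta s/8.$$
So $I'$ is regular. Finally, $|I'|\,\|Z'_{t+L}(U)\|\ge\sigma\vartheta\ell$, which gives the stated bound. □

**Proof of Theorem 2.2.** Define
$$T_n(u)=\sum_{t=1}^n\big(f(\check X_t(\theta_u))-b\big)+G(\tilde X_n(\theta_u)).$$
We shall find $u$ with $T_n(u)=o(n)$. We have
$$\big|T_t(u)-T_{t-1}(u)-\chi(\tilde X_{t-1}(\theta_u),\varepsilon_t)\big|\le\bar e_t.\tag{4.3}$$
Here $\bar e_t$ is the stationary bound obtained by taking suprema over states in $\mathcal B_{t-1}$ and parameters in $V$. By dominated convergence, $\mathbb E\bar e_t\to0$ as $V$ shrinks and $b\to\mu(\theta_0)$.

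*Step 1: construction.* Divide time into epochs of length $L=m+p$. The constants $m,\ell_*,B_0,N$ and a compact set $O_0\subset O$ are chosen below.

Suppose that $I_k$ is regular at time $kL$, with size $\ell_k$. Let $\bar T_k$ be the average of $T_{kL}$ over $I_k$. Put $\nu_k=-\bar T_k/|\bar T_k|$, or a fixed unit vector if $\bar T_k=0$.

Call epoch $k$ *active*, and write $\iota_k=1$, if
$$\ell_k\ge\ell_*,\quad|I_k|\le\ell_*/2,\quad R_{kL}\le e^{B_0},\quad\tilde X_{kL}(\theta_u)\in O_0\ \text{ for some }u\in I_k.$$
Otherwise put $\iota_k=0$. After the innovations of the epoch have been revealed, draw a point $U_k$ using independent randomization, as follows.

- If $\iota_k=0$, cut $I_k$ into two equal pieces and draw $U_k$ uniformly from $I_k$.
- If $\iota_k=1$, cut $I_k$ into $2^N$ equal pieces. Draw $U_k$ uniformly from the $2^{N-1}$ pieces on which $\nu_k^\top T_{(k+1)L}$ has the largest averages.

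Within the piece containing $U_k$, let $I_{k+1}$ be the largest dyadic subinterval that contains $U_k$ and is regular at time $(k+1)L$. By Lemma 4.4 it exists a.s. These maximal intervals partition each piece up to a null set, so $U_k$ is conditionally uniform on $I_{k+1}$.

Let $\mathcal G_k=\mathcal F_{kL}\vee\sigma(U_0,\dots,U_{k-1})$. Innovations after time $kL$ are independent of $\mathcal G_k$. Given $\mathcal G_k$ and all innovations, $U_k$ has density at most $2/|I_k|$ on $I_k$. Given $\mathcal G_{k-1}$ and all innovations, it has density at most $4/|I_{k-1}|$ on $I_{k-1}$. These bounds do not depend on the constants still to be chosen.

*Step 2: averages along the selected paths.* Write $x_k\preceq C$ if, almost surely, $x_k\le C+\varrho_k$ for a sequence whose partial sums are $o(k)$. Such relations can be added.

A stationary, ergodic, integrable sequence satisfies $x_k\preceq\mathbb Ex_0$. Also $x_k\preceq C$ if $x_k$ is $\mathcal G_{k+1}$-measurable, has bounded second moments and satisfies $\mathbb E(x_k\mid\mathcal G_{k-1})\le C$. This follows from the martingale strong law, applied to even and odd $k$ separately.

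We use the following elementary fact, proved by considering the last index at which $x_j\le M_0$.

> (E) Let $x_k\ge0$ and $(x_{k+1}-x_k)_+=o(k)$. Suppose that $x_{k+1}-x_k\le x_k'$ whenever $x_k>M_0$, where $x_k'\preceq0$. Then $x_k=o(k)$.

Put $\Gamma_{k,i}=\Gamma_{kL+i}(U_k)$ for $0\le i<L$. By (4.2) and the density bounds of Step 1,
$$\Gamma_{k,i}^2\preceq C,\tag{4.4}$$
with $C$ independent of $L$. We can therefore fix $B_0$, independently of $L$, such that
$$\mathbf 1\Big\{\sum_{i<p}\Gamma_{k,i}>B_0\Big\}\preceq\tfrac14.\tag{4.5}$$

Let $O_0$ be the compact set of starting points of routes with $\|x^i\|\le e^{B_0}$ and $\omega(x^i,\theta_0)\ge e^{-B_0}/2$ for $i<p$. If $V$ is small, then $\sum_{i<p}\Gamma_{k,i}\le B_0$ implies the last two requirements for activity. Let $O_1\subset O$ be a compact neighbourhood of $O_0$, and take $n_1$ from Lemma 4.3.

Let $M'$ be the product of the last $m$ matrices $J$ of epoch $k$ at $U_k$. Let $v'$ be the unit vector along $Z'_{kL+p}(U_k)$. Call the epoch *bad* if
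$$\|M'v'\|^2<e^a\|M'\|,\qquad a=\lambda m/2.$$
Given $\eta>0$, choose $R$ with $\mathbb P\{R_0>R\}\le\eta$. By Lemma 4.2, for every large $m$ and all sufficiently small $V$,
$$\mathbb P\{\text{bad},\ R_{kL+p}\le R\mid\mathcal G_k\}\le2(\sup h)^p\sup_{\theta\in V}\int_{\|y\|\le R}\pi_m(y,\theta)\,dy\le\eta.$$
Hence $\mathbf 1_{\rm bad}\preceq2\eta$.

*Step 3: active epochs are frequent.* Put $y_k=-\ln\ell_k$. Apply Lemma 4.4, shortening $I'$ by the factor $2^{-N}$ in active epochs. This gives
$$y_{k+1}\le\max(y_k-\xi_k,\,W_k)+N\iota_k,\tag{4.6}$$
where
$$W_k=C\sum_{i<L}\Gamma_{k,i},\qquad\xi_k=a(1-\mathbf 1_{\rm bad})-C\sum_{i<p}\Gamma_{k,i}-\mathbf 1_{\rm bad}W_k\le a.$$
Since $\mathbf 1_{\rm bad}\Gamma_{k,i}\le\sqrt\eta\,\Gamma_{k,i}^2+\mathbf 1_{\rm bad}/\sqrt\eta$, relation (4.4) yields
$$-\xi_k\preceq-a+2\eta a+C+CL\sqrt\eta.$$
Fix $\eta$ small, and then $m>n_1$ large, so that the right side is at most $-7a/8$. Next fix $B>0$ so large that $(W_k-B)_+\le W_k^2/B\preceq a/8$. Put
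$$\ell_*=e^{-B-a},\qquad Y_k=\max(y_k,B).$$
Then (4.6) implies
$$Y_{k+1}-Y_k\le-\xi_k+(W_k-B)_++a\mathbf 1\{\ell_k\ge\ell_*\}+N\iota_k.$$
The sum of the first two terms on the right is $\preceq-3a/4$. The last two vanish when $Y_k>B+a$. By (E), $Y_k=o(k)$.

Since $|I_k|\le2^{-k}$, for large $k$ we have
$$\mathbf 1\{\ell_k\ge\ell_*\}\le\iota_k+\mathbf 1\Big\{\sum_{i<p}\Gamma_{k,i}>B_0\Big\}.$$
Using (4.5), we conclude that
$$-\iota_k\preceq-c_1,\qquad c_1=\frac a{2(a+N)}.\tag{4.7}$$
This holds for every $N$, and it remains true when $V$ is made smaller.

*Step 4: the gain in an active epoch.* Rescale $I_k$ to $[0,1]$, and let $\gamma$ be the resulting curve of states at time $kL$. In an active epoch, $\gamma$ meets $O_0$ and $\|\gamma'\|\ge\ell_*$. Moreover $\gamma,\gamma',\gamma''$ are bounded by a constant. All these curves lie in a compact set $\mathcal K\subset C^1[0,1]$ whose members meet $O_0$ and have nonvanishing derivative.

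For $\gamma\in\mathcal K$ and $|\nu|=1$, put $\chi_n(u)=\nu^\top\chi(F_{0,n}\gamma(u),\varepsilon_{n+1})$. By Lemma 4.3, continuity and positivity of $h$,
$$\max_{n\le n_1}\mathbb E\int_0^1\!\!\int_0^1|\chi_n(u)-\chi_n(u')|\,du\,du'>0.$$
This expression is continuous in $(\gamma,\nu)$, so it is bounded below by some $8c_2>0$.

Choose $N$ large and $V$ small. By uniform continuity and dominated convergence, the expression remains at least $4c_2$ after two replacements. The first replaces $\theta_0$ in the dynamics by the parameters belonging to the points of $I_k$. The second replaces $\chi_n$ by its averages over the $2^N$ pieces.

Let $\alpha_i$ be the average, over the $i$th piece, of
$$\nu_k^\top\Big(T_{kL}(u)+\sum_{t=kL+1}^{(k+1)L}\chi(\tilde X_{t-1}(\theta_u),\varepsilon_t)\Big).$$
The mean of the $\alpha_i$ has conditional expectation $\nu_k^\top\bar T_k$ given $\mathcal G_k$. The mean of their upper half exceeds their overall mean by
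$$\operatorname{mean}_i|\alpha_i-\operatorname{median}|\ge\tfrac12\operatorname{mean}_{i,j}|\alpha_i-\alpha_j|.$$
Each $\alpha_i-\alpha_j$ is the terminal value of a martingale. Its expected absolute value is therefore at least half that of any one increment. So the expected excess of the upper half is at least $c_2$.

Passing from the selected pieces to $I_{k+1}$ preserves averages in expectation. Using (4.3), we obtain for both kinds of epoch, with $\Delta_k=\bar T_{k+1}-\bar T_k$,
$$\mathbb E(\nu_k^\top\Delta_k\mid\mathcal G_k)\ge c_2\iota_k-\sum_{t=kL+1}^{(k+1)L}\mathbb E(\bar e_t\mid\mathcal F_{kL}).\tag{4.8}$$
Finally, shrink $V$ and choose the radius $c$ of the theorem so that $L\,\mathbb E\bar e_0\le c_1c_2/2$. None of these choices depends on the segment.

*Step 5: conclusion.* For $j\le k$, the interval $I_j$ is regular at time $jL$ and $|I_k|\le2^{j-k}|I_j|$. Hence $Z_{jL}(I_k)$ has diameter at most $C2^{j-k}R_{jL}$. The Lipschitz conditions and the polynomial growth of $G$ give
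$$\max_{kL\le n\le(k+1)L}\ \sup_{u\in I_k}|T_n(u)-\bar T_k|\le H_k:=C_L\sum_{j\le k}2^{j-k}R_{(j+1)L}^C.\tag{4.9}$$
The sequence $H_k$ is stationary and has all moments. In particular $|\Delta_k|\le H_k=o(k)$ a.s.

By (4.7), (4.8) and the martingale strong law,
$$-\nu_k^\top\Delta_k\preceq-c_1c_2/2.$$
Choose $M_0$ with $\mathbb EH_0^2/M_0\le c_1c_2$. Whenever $|\bar T_k|>M_0$,
$$|\bar T_{k+1}|-|\bar T_k|\le-\nu_k^\top\Delta_k+\frac{H_k^2}{2M_0},$$
and the sequence on the right is $\preceq0$. By (E), $\bar T_k=o(k)$.

The closures of the $I_k$ have a common point $u$, and (4.9) gives $T_n(u)=o(n)$. Since $|G(\tilde X_n(\theta_u))|\le CR_n^C=o(n)$, we obtain $\mu_n(\theta_u)\to b$. The existence of such a point does not involve the auxiliary randomization. By Fubini's theorem it holds for almost every starting vector and innovation sequence. □

**Proof of Corollary 2.1.** (a) Any minimizer $\theta$ satisfies
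$$\alpha_0|\theta-\theta_0|\le2\sup_\Theta|\mu_n-\mu|+2|b_n-\mu(\theta_0)|.$$
Apply Theorem 2.1(a).

(b) Take $V$ open, and choose countably many segments such that every nonempty open subset of $V$ contains one of them. Apply Theorem 2.2 with $b=\mu(\theta_0)$. For $r=1$, apply it also with $b=\mu(\theta_0)\pm c$, and use the continuity of $\mu_n$ along each segment. □

**Proof of Theorem 2.3.** The direction of $w$ is effective, since $x_j$ is unbounded. Take $f(y,x)=x_j\psi(y-g(x\mid\theta_0))$. Then $\mu(\theta_0)=0$, $G=0$ and $\chi(x,e)=x_j\psi(e)$, so $f$ is nondegenerate. Put
$$S_n(\theta)=\sum_{t=1}^nX_{t-j}(\theta)\psi(\varepsilon_t).$$
Almost surely $\sum_{t\le n}R_t^2\le Cn$ for large $n$. Thus $|S_n(\theta)/n-\mu_n(\theta)|\le C|\theta-\theta_0|$ for all $\theta$ and all large $n$.

Apply Theorem 2.2 with $b=c$ to a countable family of segments, and shrink $V$. Almost surely, $\liminf S_n(\theta)/n>c/2$ on a dense subset of $V$. The sets
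$$\bigcup_{n\ge n'}\{\theta\in V:S_n(\theta)>cn/2\}$$
are therefore open and dense. By Baire's theorem, $S_n(\theta)>cn/2$ holds infinitely often on a dense $G_\delta$ set.

If $n$ is large and $S_n(\theta)>cn/2$, then for a fixed small $u>0$,
$$\Phi_n(\theta+uw,\theta)-\Phi_n(\theta,\theta)\le-uc/2+Cu^2\le-uc/4.$$
The function $\Phi_n(\cdot,\theta)$ has Lipschitz constant at most $Cn^{-1}\sum_{t\le n}R_t^2\le C'$. Hence each of its minimizers has distance at least $uc/(4C')$ from $\theta$. □
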